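# LEARNING DNF IN POLYNOMIAL TIME FROM AN ALMOST LINEAR NUMBER OF QUANTUM EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Jackson proved that $s$-term DNF can be learned to error $\epsilon$ in polynomial time from uniform quantum examples. The best previous bound we know of for the number of examples is $\tilde O(s^2/\epsilon^2)$. For every constant $\eta>0$, we give a polynomial-time learner that uses $O((s/\epsilon^2)^{1+\eta})$ quantum examples, regardless of the number of variables. The exponent of $s$ is optimal up to $\eta$, even among learners with unlimited time. Each example is measured one qubit at a time, and all remaining computation is classical. The method also gives a classical polynomial-time learner that makes $O((s/\epsilon^2)^{1+\eta}\log^2 n)$ nonadaptive membership queries.

**Key words.** quantum example oracle, disjunctive normal form (DNF), sample complexity, Fourier sampling, random restrictions

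**AMS subject classifications.** 68Q32, 68Q12

**1. Introduction.** The learnability of DNF expressions from random examples has been studied since Valiant [20] raised the question. One of the strongest positive answers is the theorem of Bshouty and Jackson [5]: with respect to the uniform distribution, DNF is learnable in polynomial time from quantum examples. In this paper we ask how many such examples a polynomial-time learner needs.

Let the target have $s$ terms over $n$ variables, and let $\epsilon$ be the allowed error. If quasipolynomial time is permitted, then $\tilde O((s/\epsilon)\log n)$ classical examples suffice, by greedy covering with short terms as in Verbeurgt [21]. Polynomial-time learners have needed much more. The algorithm of [5] adapts Jackson's Harmonic Sieve [13] and runs in time about $ns^6/\epsilon^8$. Later versions of the Sieve use $\tilde O(ns^2/\epsilon^2)$ classical membership queries [6, 16] or $\tilde O(s^3/\epsilon+s^2/\epsilon^2)$ quantum membership queries [14]. Feldman [9] showed how to learn DNF from estimates of its Fourier coefficients, and combining his algorithm with Fourier sampling gives a learner that uses $\tilde O(s^2/\epsilon^2)$ quantum examples. Other work treats juntas [4], product distributions [15], and agnostic learning and deeper circuits [2, 10]. We know of no earlier polynomial-time DNF learner that makes a subquadratic number of oracle calls in $s$, even with a quantum membership oracle.

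Our main result (Theorem 7) is that, for every constant $\eta>0$, DNF is learnable in polynomial time from $O((s/\epsilon^2)^{1+\eta})$ uniform quantum examples. A standard information argument gives a lower bound of $\Omega(s/(\epsilon\log(s/\epsilon)))$ examples for any learner (Theorem 8). Thus, at fixed accuracy, requiring polynomial time costs an arbitrarily small amount in the exponent of $s$. We also obtain an almost linear bound for classical membership queries (Theorem 9).

The algorithm has two main components. The first uses Fourier samples to build polynomially many statistical tests that together stand in for all the terms of the target. The second deals with overlap among the terms. It evaluates the current hypothesis at randomly altered inputs in order to focus each test on the part of a term that is still misclassified. The analysis of the second component uses a variant of a restriction lemma of Lovett, Wu, and Zhang [18].

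**2. Definitions and Notation.**

**2.1. Functions and terms.** Expectations over $x\in\{0,1\}^n$ are uniform. We write $\langle g,h\rangle=\mathbf E[gh]$ and $\|g\|^2=\langle g,g\rangle$. Logarithms are to base two, $H_2$ is the binary entropy function, and $\tilde O$ hides logarithmic factors. A *$\rho$-random subset* of a set contains each element independently with probability $\rho$.

A *term* $T$ is a satisfiable conjunction of literals, viewed as a $\{0,1\}$-valued function. Its set of variables is $V(T)$ and its *width* is $|T|=|V(T)|$. The target $f:\{0,1\}^n\to\{0,1\}$ is a disjunction of at most $s$ terms. We write
$$\phi=1-f,$$
so that $\phi T=0$ for every term $T$ of $f$. The learner is given $n$, $s$, and $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$ it must output a Boolean circuit $h$ with $\Pr[h\ne f]\le\epsilon$. We may assume that $\epsilon$ is a power of $1/2$.

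**2.2. The Fourier transform.** For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\langle g,\chi_S\rangle$. If $t$ satisfies the term $T$, then
$$T=2^{-|T|}\sum_{U\subseteq V(T)}\chi_U(t)\chi_U. \tag{2.1}$$

For $Z\subseteq[n]$, let $A_Zg$ be the result of averaging $g$ over the variables in $Z$. The operator $A_Z$ is an orthogonal projection. For $U\subseteq Z$, put $g_{Z,U}=A_Z(g\chi_U)$. Parseval's identity gives
$$\|g_{Z,U}\|^2=\sum_{S:\,S\cap Z=U}\hat g(S)^2. \tag{2.2}$$
If $q$ does not depend on the variables in $Z$, then $\langle g,q\chi_U\rangle=\langle g_{Z,U},q\rangle$.

**2.3. The quantum example oracle.** A call to $QEX(f)$ supplies the state $2^{-n/2}\sum_x|x,f(x)\rangle$. We use this state in only two ways. Measuring it gives a classical uniform example. Applying a Hadamard gate to every qubit and then measuring the first $n$ qubits gives a set $S$, called a *Fourier sample*. By the calculation in [5, Lemma 1], each nonempty $S$ occurs with probability $\hat F(S)^2/2$, where $F=(-1)^f$. This probability equals $2\hat\phi(S)^2$.

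**3. Learning DNF by Matching Correlations.** We first explain where the quadratic bound comes from. Suppose that $v:\{0,1\}^n\to[0,1]$ is meant to approximate $\phi$. Summing over the terms of $f$, we have
$$\mathbf E[vf]\le\sum_T\langle v,T\rangle=\sum_T\langle v-\phi,T\rangle .$$
By (2.1), the right side is at most $\epsilon$ if every Fourier coefficient of $v$ is within $\epsilon/s$ of the corresponding coefficient of $\phi$. This is the principle behind [9]. Estimating coefficients to this accuracy takes about $s^2/\epsilon^2$ examples.

However, $m$ examples estimate the correlation of $\phi$ with a bounded function $a$ to within about $\|a\|/\sqrt m+1/m$, and a wide term has small norm. If we could match correlations with the terms directly, the total error would be about $\sum_T\|T\|/\sqrt m$. For disjoint terms this is at most $\sqrt{s/m}$, which suggests a linear bound.

There are two obstacles. First, the terms are unknown, and there are quasipolynomially many candidates of logarithmic width. Second, the terms may overlap heavily. For example, the minimal DNF for majority has $\sum_T\|T\|=s^{3/4-o(1)}$. In the next section we deal first with overlap and then with the search for the terms.

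**4. Learning DNF from Few Quantum Examples.** Fix $\eta>0$ and put $M=s/\epsilon$. From now on, hidden constants and degrees of polynomials may depend on $\eta$. Choose constants as follows:

- a rational $\gamma\in(0,1/10]$ with $(1+6\gamma)/(1-\gamma)<1+\eta$;
- $I=\lceil\log(1/\gamma)\rceil$, $J=\lceil1/\gamma\rceil$, and $\delta_0=1/(100IJ)$;
- powers of $1/2$, called $\alpha$ and $\beta$, with $1-I\alpha\ge2^{-\gamma}$, $\beta\le1/4$, and $H_2(\beta)<\gamma$.

Define
$$k=\lceil\log(4M)\rceil,\qquad d=\lceil\beta k\rceil,\qquad B=\sum_{i\le d}\binom ki,$$
$$\kappa=(1-I\alpha)^{-k},\qquad \Lambda=\lceil(4/\epsilon)^{1/J}\rceil,\qquad \Delta=\frac{\epsilon}{20IJ}.$$
Each of $B$, $\kappa$, and $\Lambda$ is $O(M^\gamma)$. Let $\tau$ be the largest power of $1/2$ such that
$$41B\Lambda\sqrt{s\kappa}\;\tau^{1-\gamma}\le\Delta. \tag{4.1}$$
Then $\tau\le\Delta$ and
$$\tau^{-2}=O\big((s/\epsilon^2)^{(1+5\gamma)/(1-\gamma)}\big). \tag{4.2}$$
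Examples will be drawn in batches of size $m=ck^2/\tau^2$, where $c$ is a sufficiently large integer constant. The *tolerance* of a function $a$ with values in $[-1,1]$ is
$$r(a)=\tau\|a\|+\tau^2 .$$

Call a term of $f$ *short* if its width is at most $k$, and let $f_0$ be the disjunction of the short terms. Then $f_0\le f$ and $\mathbf E[f-f_0]\le s2^{-k}\le\epsilon/4$.

**4.1. Measuring the uncovered part of a term.** The learner maintains a Boolean function $w$ that marks the inputs currently classified as negative. Initially $w\equiv1$, and $w$ only decreases. For a term $T$ and $\rho\in[0,1]$, let $Z$ be a $\rho$-random subset of $[n]\setminus V(T)$, and define
$$K_T^\rho w=T\cdot\mathbf E_Z[A_Zw],\qquad e_\rho(T,w)=\langle w,K_T^\rho w\rangle=\mathbf E_Z\|T\,A_Zw\|^2 .$$
The last equality holds because $A_Z$ and multiplication by $T$ are commuting orthogonal projections. Note that $K_T^\rho$ maps nonnegative functions to nonnegative functions.

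The next lemma shows that, if progress is measured by $e_\rho$, then overlap among the terms costs only a factor $(1-\rho)^{-k}$. It adapts the count of "useful" terms under a mild random restriction in [18], together with the use made of that count there to bound noise stability.

LEMMA 1. *For every $w:\{0,1\}^n\to[0,1]$ and $\rho\in[0,1)$,*
$$\mathbf E[wf_0]^2\le(1-\rho)^{-k}\sum_{T\text{ short}}e_\rho(T,w).$$

**Proof:** List the short terms as $T_1,T_2,\dots$. Let $Z$ be a $\rho$-random subset of $[n]$, and put $Z_j=Z\setminus V(T_j)$. Let $Y_j(x,Z)$ be the indicator of the following event: $T_j(x)=1$, and there is no $i<j$ with both $T_i(x)=1$ and $V(T_i)\cap Z_j=\emptyset$. If $T_j$ is the first term that $x$ satisfies, then $Y_j=1$. Hence $\sum_jY_j\ge f_0$.

Suppose that $Y_j=1$ and $V(T_j)\cap Z=\emptyset$. Then $Z_j=Z$, so $T_j$ is the first term that is satisfied by $x$ and has no variable in $Z$. For given $x$ and $Z$ this happens for at most one $j$. Also, $Y_j$ depends on $Z$ only through $Z_j$, so it is independent of the event $V(T_j)\cap Z=\emptyset$. Therefore
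$$(1-\rho)^k\sum_j\mathbf E_{x,Z}[Y_j]\le1 .$$

For fixed $Z$, the function $Y_j$ does not depend on the variables in $Z_j$, and $Y_j=Y_jT_j$. By the Cauchy–Schwarz inequality,
$$\mathbf E[wf_0]\le\sum_j\mathbf E_{x,Z}[Y_jw]=\sum_j\mathbf E_{x,Z}[Y_j\,T_jA_{Z_j}w]\le\Big(\sum_j\mathbf E_{x,Z}[Y_j]\Big)^{1/2}\Big(\sum_je_\rho(T_j,w)\Big)^{1/2}.$$
Combining the two displays proves the lemma. □

**4.2. Focusing a test without knowing the term.** To reduce $e_\rho(T,w)$ we would like to use $K_T^\rho w$ as a test function. We now approximate such a function by a combination of products $qT$, where the functions $q$ are generated without knowledge of $T$.

Let $w$ be Boolean and let $0\le\rho\le1-\alpha$. A *probe* for $(w,\rho)$ is drawn as follows. Independently, place each variable in $Z$ with probability $\alpha$, in $Z'$ with probability $\rho$, and in neither set otherwise. Draw independent uniform points $z,y_1,\dots,y_N$, where $N=\tau^{-2}$. Define
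$$q(x)=\frac1N\sum_{l=1}^N w\big(z|_Z,\ y_l|_{Z'},\ x|_{[n]\setminus(Z\cup Z')}\big).$$
The function $q$ takes values in $[0,1]$ and does not depend on the variables in $Z$. Evaluating it requires no access to $f$.

The probe *fits* $T$ if $V(T)\subseteq Z$ and $T(z)=1$. This has probability $\pi_T=(\alpha/2)^{|T|}$. As in color-coding [1], the probability is inverse polynomial when $T$ is short. We use
$$P=\left\lceil\frac{2s(2/\alpha)^k}{\delta_0\tau^4}\right\rceil=\mathrm{poly}(M)$$
independent probes, and write $Z_p$ and $q_p$ for the set $Z$ and the function $q$ of probe $p$.

LEMMA 2. *With probability at least $1-\delta_0$, every short term $T$ has weights $\omega_p\ge0$, nonzero only on probes that fit $T$, such that*
$$\Big\|K_T^{\rho+\alpha}w-\sum_p\omega_pq_pT\Big\|\le\tau^2\qquad\text{and}\qquad\sum_p\omega_p\,r(q_pT)\le\tau\sqrt{e_\rho(T,w)}+3\tau^2 .$$

**Proof:** Consider one probe, conditioned on fitting $T$. If $T(x)=1$, then each argument of $w$ in the definition of $q(x)$ agrees with $x$ on $V(T)$. Each of its other bits is replaced by a uniform bit with probability $\rho+\alpha$, independently. Thus, pointwise,
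$$\mathbf E[qT\mid\text{fit}]=K_T^{\rho+\alpha}w. \tag{4.3}$$

Now condition also on $Z$ and $Z'$. Since $V(T)\subseteq Z$, we have $\|qT\|^2=2^{-|T|}\,\mathbf E_x[q(x)^2]$. Over the choice of $x$ and $z$, the point $x^*=(z|_Z,x|_{[n]\setminus Z})$ is uniform among the inputs satisfying $T$. Given $x^*$, the value $q(x)$ is an average of $N$ independent Boolean variables with mean $(A_{Z'}w)(x^*)$. So the expectation of $\|qT\|^2$ is at most $\|TA_{Z'}w\|^2+1/N$.

Conditioned only on fitting, $Z'$ is a $\rho$-random subset of $[n]\setminus V(T)$. Jensen's inequality therefore gives
$$\mathbf E[r(qT)\mid\text{fit}]\le\tau\sqrt{e_\rho(T,w)+\tau^2}+\tau^2\le\tau\sqrt{e_\rho(T,w)}+2\tau^2. \tag{4.4}$$

Set $\omega_p=1/(P\pi_T)$ if probe $p$ fits $T$, and $\omega_p=0$ otherwise. The means of the two sums in the lemma are the conditional expectations in (4.3) and (4.4). The summands are independent, and both $\|q_pT\|$ and $r(q_pT)$ are at most $1$. So each sum has expected squared distance at most $1/(P\pi_T)$ from its mean. By Markov's inequality, the distance exceeds $\tau^2$ with probability at most $1/(P\pi_T\tau^4)\le\delta_0/(2s)$. A union bound finishes the proof. □

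**4.3. Replacing a term by polynomially many tests.** A *list on $Z$* is a family $\mathcal F$ of subsets of $Z$, each of size at most $d$, that includes $\emptyset$. Let $\mathcal T(\mathcal F)$ be the set of all functions $C\chi_U$, where $U\in\mathcal F$ and $C$ is a term whose variable set is a union of at most $k/d$ members of $\mathcal F$. Since $k/d\le1/\beta$,
$$|\mathcal T(\mathcal F)|\le2^k|\mathcal F|^{1+1/\beta}. \tag{4.5}$$

DEFINITION 3. *A list $\mathcal F$ on $Z$ is* adequate *for $g$ if, for every short term $T$ with $V(T)\subseteq Z$ and every $U\subseteq V(T)$ with $|U|\le d$ and $U\notin\mathcal F$,*
$$\sum_{U':\,U\subseteq U'\subseteq V(T)}\|g_{Z,U'}\|^2\le\tau^2. \tag{4.6}$$

Enlarging a list preserves adequacy. An adequate list need not let us recover $T$. The next lemma shows that it recovers enough of $T$ for our purposes.

LEMMA 4. *Let $\mathcal F$ be a list on $Z$ that is adequate for both $\phi$ and $v$. Let $q:\{0,1\}^n\to[0,1]$ not depend on the variables in $Z$. Suppose that $|\langle\phi-v,qb\rangle|\le8\,r(qb)$ for all $b\in\mathcal T(\mathcal F)$. Then every short term $T$ with $V(T)\subseteq Z$ satisfies*
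$$|\langle\phi-v,qT\rangle|\le10B\,r(qT).$$

**Proof:** Take a maximal collection of pairwise disjoint members of $\mathcal F$ that have size exactly $d$ and lie in $V(T)$. Let $H$ be their union and let $R=V(T)\setminus H$. By maximality, no $d$-element subset of $R$ belongs to $\mathcal F$. Let $C$ be the part of $T$ on the variables in $H$, let $t$ satisfy $T$, and put
$$\tilde T=2^{-|R|}\sum_{U\in\mathcal F,\ U\subseteq R}\chi_U(t)\,C\chi_U .$$
The sum has at most $B$ summands, and each $C\chi_U$ lies in $\mathcal T(\mathcal F)$. Since $\|qC\chi_U\|=2^{|R|/2}\|qT\|$, we have $2^{-|R|}r(qC\chi_U)\le r(qT)$. Hence
$$|\langle\phi-v,q\tilde T\rangle|\le8B\,r(qT). \tag{4.7}$$

Let $\mathcal O=\{U'\subseteq V(T):U'\cap R\notin\mathcal F\}$. By (2.1),
$$T-\tilde T=2^{-|T|}\sum_{U'\in\mathcal O}\chi_{U'}(t)\chi_{U'} .$$
Every $U'\in\mathcal O$ contains a set $U\notin\mathcal F$ of size at most $d$. Indeed, we may take $U=U'\cap R$ if this set has at most $d$ elements, and any $d$-element subset of it otherwise. There are at most $B$ possible sets $U$. So for $g\in\{\phi,v\}$, adequacy gives $\sum_{U'\in\mathcal O}\|g_{Z,U'}\|^2\le B\tau^2$. Two applications of Cauchy–Schwarz now yield
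$$|\langle g,q(T-\tilde T)\rangle|\le2^{-|T|}\|q\|\sum_{U'\in\mathcal O}\|g_{Z,U'}\|\le2^{-|T|/2}\|q\|\sqrt B\,\tau=\sqrt B\,\tau\|qT\| .$$
Adding this bound for $g=\phi$ and for $g=v$ to (4.7) proves the lemma. □

We next construct adequate lists. This is the only step that uses Fourier samples.

LEMMA 5. *Let $Z_1,\dots,Z_P\subseteq[n]$ be given.*

*1) From $m$ Fourier samples one can compute lists $\mathcal F_p^\phi$ on $Z_p$ that, with probability at least $1-\delta_0$, are all adequate for $\phi$.*

*2) From a circuit for $v:\{0,1\}^n\to[0,1]$, and with no access to $f$, one can compute lists $\mathcal F_p^v$ on $Z_p$ that, with probability at least $1-\delta'$, are all adequate for $v$ and mention only variables on which $v$ depends.*

*All the lists have size $\mathrm{poly}(M)$. The computations are classical and take time polynomial in $n$, $M$, the circuit size, and $\log(1/\delta')$.*

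**Proof:** For 1), start each list with $\emptyset$. For each sample $S$ with $|S\cap Z_p|\le k$, add to $\mathcal F_p^\phi$ all subsets of $S\cap Z_p$ of size at most $d$. The list has at most $1+mB$ members.

Suppose that (4.6) fails for $g=\phi$, $Z=Z_p$, a short term $T$, and a nonempty $U$. By (2.2), a sample satisfies $U\subseteq S\cap Z_p\subseteq V(T)$ with probability greater than $2\tau^2$. Such a sample puts $U$ in the list. The total failure probability is therefore at most $PsB\,e^{-2m\tau^2}$. Since $\log(PsB)=O(k)$, this is at most $\delta_0$ when $c$ is large.

For 2), we use the search of Goldreich and Levin [11] and Kushilevitz and Mansour [17], stopped after the variables of $Z_p$. Put $\theta=\tau^22^{-k}$. For an initial segment $Y$ of $Z_p$ and $U\subseteq Y$, call $\|v_{Y,U}\|^2$ the weight of $U$. The weight equals $\mathbf E[v(x)v(x')\chi_U(x)\chi_U(x')]$, where $x$ and $x'$ agree outside $Y$ and are independent on $Y$. So it can be estimated to within $\theta/4$ by sampling. By (2.2), the weights for a fixed $Y$ sum to at most $1$, and when $Y$ grows by one variable the weight of a set is divided between its two extensions.

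Grow $Y$ one variable at a time, retaining the extensions whose estimated weight is at least $3\theta/4$. If the estimates are accurate, every set of weight at least $\theta$ is retained. Moreover, every retained set has weight at least $\theta/2$, so it mentions only variables on which $v$ depends, and at most $2/\theta$ sets are retained. We abort if this number is exceeded.

Let $\mathcal F_p^v$ consist of $\emptyset$ and the subsets of size at most $d$ of those final sets that have size at most $k$. If the sum in (4.6) exceeds $\tau^2$, then one of its at most $2^k$ summands exceeds $\theta$, and so $U$ is in the list. □

**4.4. One round of pruning.** The subroutine `PRUNE` in Figure 4.1 fits a function $v$ to $\phi$ and then classifies as positive the inputs where $v$ is small. The clipped additive updates follow [19, 9]. Alternating them with a calibration check is an idea used in [12], and the reuse of one validation sample is justified as in [7].

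For a test $a$, the subroutine computes two numbers. The number $E_a$ is the empirical mean of $\phi a$ on a sample $X_1$, minus an estimate of $\langle v,a\rangle$ that is accurate to within $\tau^2$. The number $r_a$ satisfies $r(a)\le r_a\le2r(a)$, and is obtained from an estimate of $\|a\|$ that is accurate to within $\tau/2$. Since $v$ and $a$ are known, estimating $\langle v,a\rangle$ and $\|a\|$ uses no examples. The operation $\mathrm{clip}$ truncates values to $[0,1]$.

---

**Invocation:** $w'\leftarrow\mathtt{PRUNE}(QEX(f),w,\rho,\lambda)$

**Input:** $QEX(f)$; a Boolean circuit $w$; $\rho\in[0,1-\alpha]$; $\lambda\in(0,1]$

**Output:** a Boolean circuit $w'\le w$, as described in Lemma 6

1. Draw $P$ probes for $(w,\rho)$.
2. Draw $m$ Fourier samples and form the lists $\mathcal F_p^\phi$.
3. Draw samples $X_1$ and $X_2$, each of $m$ classical examples.
4. $v\leftarrow0$
5. **repeat** $\tau^{-4}+1$ **times**
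6. &emsp; Form the lists $\mathcal F_p^v$, and put $\mathcal F_p=\mathcal F_p^\phi\cup\mathcal F_p^v$.
7. &emsp; Compute $E_a$ and $r_a$ for all $a=q_pb$ with $p\le P$ and $b\in\mathcal T(\mathcal F_p)$.
8. &emsp; **if** some such $a$ has $|E_a|>3r_a$ **then**
9. &emsp;&emsp; $v\leftarrow\mathrm{clip}(v+\tau^2\,\mathrm{sign}(E_a)\,a)$
10. &emsp; **else**
11. &emsp;&emsp; $u\leftarrow w\cdot\mathbf 1[v<\lambda]$
12. &emsp;&emsp; **if** the mean of $(\phi-v)u$ on $X_2$ is at most $2\tau$ **then return** $w-u$
13. &emsp;&emsp; $v\leftarrow\mathrm{clip}(v+\tau u)$
14. **return** $w$

FIG. 4.1. *The subroutine* `PRUNE`. *Line 14 is reached only if an estimate has failed.*

---

LEMMA 6. *Suppose that $w$ has a circuit of size $\mathrm{poly}(M)$. Then* `PRUNE` *uses $3m$ quantum examples, runs in time $\mathrm{poly}(n,M)$, and returns a circuit $w'\le w$ of size $\mathrm{poly}(M)$. With probability at least $1-5\delta_0$, every short term $T$ satisfies*
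$$e_{\rho+\alpha}(T,w')\le\frac{41B\tau}{\lambda}\max\Big\{\sqrt{e_\rho(T,w)},\ \tau\Big\}, \tag{4.8}$$
*and $u=w-w'$ satisfies*
$$\mathbf E[\phi u]\le\lambda\,\mathbf E[u]+3\tau. \tag{4.9}$$

**Proof:** We begin with the resources. The values of each $q_p$ are multiples of $\tau^2$ and those of $v$ are multiples of $\tau^4$, so both are represented exactly with $O(k)$ bits. An update appends to the circuit for $v$ at most $N$ copies of the circuit for $w$, together with some arithmetic. The old value $v(x)$ is computed once and reused. Thus the output is larger than $w$ by a factor of $\mathrm{poly}(M)$. The time bound follows from (4.5) and Lemma 5.

Next we exclude five bad events, each of probability at most $\delta_0$. The first two are the failures of Lemma 2 and of part 1) of Lemma 5. The third is the failure of any search in line 6, or of any estimate of $\langle v,a\rangle$ or $\|a\|$. There are polynomially many of these and they use no examples, so their total failure probability can be made at most $\delta_0$.

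The fourth event concerns $X_1$. Let $W$ be the set of variables that occur in the circuit for $w$ or in some $\mathcal F_p^\phi$. Then $|W|\le\mathrm{poly}(M)$. Outside the third event, induction on the updates shows that $v$ and all the tests depend only on variables in $W$. Every test therefore belongs to the class of functions $q_pC\chi_U$ in which $V(C)$ and $U$ are subsets of $W$ of size at most $k$. This class is fixed before $X_1$ is drawn, and it has at most $P(2|W|+1)^{2k}=2^{O(k^2)}$ members.

For a member $a$, Bernstein's inequality shows that the empirical mean of $\phi a$ differs from $\langle\phi,a\rangle$ by more than $r=r(a)$ with probability at most
$$2\exp\left(-\frac{mr^2}{2\|a\|^2+4r/3}\right)\le2e^{-m\tau^2/4}.$$
The fourth event is that this happens for some member of the class. Its probability is at most $\delta_0$ when $c$ is large.

The fifth event concerns $X_2$. Consider the run in which line 12 is ignored. This run is independent of $X_2$ and produces at most $\tau^{-4}+1$ pairs $(v,u)$. The actual run agrees with it until the actual run returns. By Hoeffding's inequality, except with probability $\delta_0$, the empirical mean of $(\phi-v)u$ is within $\tau$ of its expectation for all these pairs.

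Assume that none of the five events occurs. Then $|E_a-\langle\phi-v,a\rangle|\le2r(a)$ for every test. In line 9 it follows that $\mathrm{sign}(E_a)\langle\phi-v,a\rangle\ge r(a)\ge\tau^2$. Clipping cannot increase the distance to $\phi$, so this update decreases $\|\phi-v\|^2$ by at least $2\tau^4-\tau^4=\tau^4$. In line 13 we have $\langle\phi-v,u\rangle\ge\tau$, and the decrease is at least $\tau^2$. Since $\|\phi-v\|^2\le1$ initially, there are at most $\tau^{-4}$ updates. Hence the subroutine returns at line 12.

At that point $\langle\phi-v,u\rangle\le3\tau$, and $v<\lambda$ wherever $u=1$. This gives (4.9).

Also at that point, every test satisfies $|\langle\phi-v,a\rangle|\le3r_a+2r(a)\le8r(a)$. Fix a short term $T$. Lemma 4 applies to every probe that fits $T$. Using Lemma 2 and the identity $\phi T=0$, we obtain
$$\langle v,K_T^{\rho+\alpha}w\rangle\le\tau^2+\sum_p\omega_p\langle v-\phi,q_pT\rangle\le\tau^2+10B\Big(\tau\sqrt{e_\rho(T,w)}+3\tau^2\Big).$$
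Finally, $0\le w'\le w$ and $w'\le v/\lambda$. Since $K_T^{\rho+\alpha}$ preserves nonnegativity,
$$e_{\rho+\alpha}(T,w')=\langle w',K_T^{\rho+\alpha}w'\rangle\le\lambda^{-1}\langle v,K_T^{\rho+\alpha}w\rangle ,$$
and (4.8) follows. □

**4.5. The complete algorithm.** Each call to `PRUNE` multiplies the circuit size by a polynomial, so we can afford only a constant number of calls. The square root in (4.8) makes this enough. The algorithm in Figure 4.2 has $J$ stages of $I$ calls each. The threshold $\lambda$ grows from stage to stage: once few positive inputs remain uncovered, a larger threshold creates few new false positives.

---

**Invocation:** $h\leftarrow\mathtt{LEARN}(n,s,QEX(f),\epsilon)$

**Input:** $n$; a bound $s$ on the number of terms of $f$; $QEX(f)$; $\epsilon$

**Output:** a circuit $h$ that satisfies $\Pr[h\ne f]\le\epsilon$ with probability at least $19/20$

1. $w\leftarrow1$
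2. **for** $j\leftarrow0,\dots,J-1$ **do**
3. &emsp; **for** $i\leftarrow0,\dots,I-1$ **do**
4. &emsp;&emsp; $w\leftarrow\mathtt{PRUNE}(QEX(f),w,i\alpha,\lambda_j)$
5. **return** $1-w$

FIG. 4.2. *The learning algorithm. Here $\mu_j=\max\{\Lambda^{-j},\epsilon/4\}$ and $\lambda_j=\Delta/\mu_j$.*

---

THEOREM 7. *For every constant $\eta>0$, $s$-term DNF over $n$ variables is learnable with respect to the uniform distribution, to error $\epsilon$ and with confidence $1-\delta$, from*
$$O\big((s/\epsilon^2)^{1+\eta}\log(1/\delta)\big)$$
*quantum examples, in time polynomial in $n$, $s$, $1/\epsilon$, and $\log(1/\delta)$. Each example is measured in the computational basis or the Hadamard basis, chosen in advance. All other computation is classical.*

**Proof:** Since $IJ$ is constant, all the circuits have size bounded by one polynomial in $M$. So one constant $c$ serves for all calls, and `LEARN` runs in polynomial time. It uses $3IJm=O(k^2/\tau^2)$ examples. By (4.2) and the choice of $\gamma$, this is $O((s/\epsilon^2)^{1+\eta})$.

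With probability at least $1-5IJ\delta_0=19/20$, inequalities (4.8) and (4.9) hold in every call. Assume that they do. Note that $\mu_0=1$, $\mu_J=\epsilon/4$, and $\Delta\le\lambda_j\le1/2$.

We first bound the false negatives. Fix a stage $j$ and put $\sigma=41B\tau/\lambda_j$. Then $\sigma\ge\tau$, and $\sigma\le1$ by (4.1). We claim that after $i$ calls in this stage, every short term satisfies
$$e_{i\alpha}(T,w)\le\sigma^{2-2^{1-i}} .$$
For $i=0$ the right side is $1$. If the claim holds for $i$, then (4.8) bounds the next value by $\sigma\max\{\sigma^{1-2^{-i}},\tau\}=\sigma^{2-2^{-i}}$. This proves the claim.

At the end of the stage, therefore, $\sqrt{e_{I\alpha}(T,w)}\le\sigma^{1-2^{-I}}\le\sigma\tau^{-\gamma}$. Lemma 1 and (4.1) give
$$\mathbf E[wf_0]\le\sqrt{s\kappa}\,\sigma\tau^{-\gamma}=\mu_j\cdot\frac{41B\sqrt{s\kappa}\,\tau^{1-\gamma}}{\Delta}\le\frac{\mu_j}{\Lambda}\le\mu_{j+1}.$$
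Thus $\mathbf E[wf_0]\le\mu_j$ throughout stage $j$, and the final $w$ satisfies $\mathbf E[wf]\le\mu_J+\epsilon/4=\epsilon/2$.

We next bound the false positives. Let $u$ mark the inputs removed from $w$ by one call in stage $j$. Then $\mathbf E[fu]\le\mu_j+\epsilon/4\le2\mu_j$. By (4.9),
$$\mathbf E[\phi u]\le\lambda_j\big(\mathbf E[\phi u]+2\mu_j\big)+3\tau\le\tfrac12\mathbf E[\phi u]+5\Delta ,$$
so $\mathbf E[\phi u]\le10\Delta$. The hypothesis $h$ is the sum of the functions $u$ over all calls. Hence $\mathbf E[\phi h]\le10IJ\Delta=\epsilon/2$, and
$$\Pr[h\ne f]=\mathbf E[wf]+\mathbf E[\phi h]\le\epsilon .$$

To reach confidence $1-\delta$, run `LEARN` $O(\log(1/\delta))$ times with accuracy $\epsilon/2$. Estimate the error of each hypothesis to within $\epsilon/4$ using $O(\epsilon^{-2}\log(1/\delta))$ further examples, and output the hypothesis with the smallest estimate. □

**5. A Lower Bound on Quantum Examples.** We now check that the exponent of $s$ in Theorem 7 cannot be brought below one. The proof is the information argument of Arunachalam and de Wolf [3], applied to disjoint subcubes. We include it for completeness.

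THEOREM 8. *Let $s\ge16$, $\epsilon\le1/32$, and $n\ge\log(s/\epsilon)$. Any algorithm that learns $s$-term DNF to error $\epsilon$ with probability at least $2/3$ needs $\Omega\big(s/(\epsilon\log(s/\epsilon))\big)$ uniform quantum examples.*

**Proof:** Put $\ell=\lfloor\log(s/(8\epsilon))\rfloor$ and $p=2^{-\ell}$, so that $8\epsilon\le sp<16\epsilon\le1/2$. Choose $s$ distinct terms $T_1,\dots,T_s$ of width $\ell$ on the first $\ell$ variables. For uniform $b\in\{0,1\}^s$, let the target be the disjunction of the $T_j$ with $b_j=1$.

Given $h$, estimate $b_j$ by the majority value of $h$ on $T_j$. Each wrong estimate accounts for error at least $p/2\ge4\epsilon/s$. So a successful $h$ determines $b$ to within Hamming distance $s/4$. By Fano's inequality, the mutual information between $b$ and $h$ is at least $\frac23(1-H_2(1/4))s-1\ge s/16$.

A quantum example has the form $\sqrt{1-sp}\,|\xi_0\rangle+\sqrt p\sum_j|\xi_{j,b_j}\rangle$, for $2s+1$ fixed orthonormal vectors. The entropy of its average over $b$ is at most the entropy of the diagonal in this basis, which is
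$$H_2(sp)+sp\log(2s)=O(\epsilon\log(s/\epsilon)).$$
By subadditivity and Holevo's bound, $t$ examples give $O(t\epsilon\log(s/\epsilon))$ bits of information about $b$. The theorem follows. □

**6. Learning DNF from Few Membership Queries.** Fourier samples were needed only for part 1) of Lemma 5. In this section we replace that step by a classical one.

THEOREM 9. *For every constant $\eta>0$ and all $n\ge2$, $s$-term DNF is learnable with respect to the uniform distribution by a classical polynomial-time algorithm that makes $O\big((s/\epsilon^2)^{1+\eta}\log^2n\,\log(1/\delta)\big)$ nonadaptive membership queries.*

We use a known decoder for low-degree parities, essentially Feldman's version [8] of the Goldreich–Levin algorithm. Put $L=d\lceil\log(n+1)\rceil$.

LEMMA 10. *Given $\xi\in(0,1]$ and query access to $g:\{0,1\}^n\to\{0,1\}$, one can compute a family of $O(L/\xi)$ sets, using $O(L^2/\xi)$ nonadaptive queries and time $\mathrm{poly}(n,L,1/\xi)$, with the following property. Each $U$ with $|U|\le d$ and $\hat g(U)^2\ge\xi$ belongs to the family with probability at least $1/2$.*

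**Proof:** The parity checks of a binary BCH code give points $y_1,\dots,y_L$ such that any $U$ with $|U|\le d$ can be recovered in polynomial time from the values $\chi_U(y_i)$. Let $\ell$ be least with $2^\ell-1\ge2L/\xi$, and draw uniform points $x_1,\dots,x_\ell$. The points $x_Q=\bigoplus_{j\in Q}x_j$, for nonempty $Q\subseteq[\ell]$, are uniform and pairwise independent. Query $g$ at every point $y_i\oplus x_Q$.

The average of $g(y_i\oplus x_Q)\chi_U(x_Q)$ over $Q$ has mean $\hat g(U)\chi_U(y_i)$ and variance at most $\xi/(2L)$. By Chebyshev's inequality, with probability at least $1/2$ all $L$ averages have the signs of their means. Try all $2^{\ell+1}$ possibilities for $\chi_U(x_1),\dots,\chi_U(x_\ell)$ and the sign of $\hat g(U)$, and decode each. □

**Proof of Theorem 9:** Choose $D=O(k)$ with $(1-\alpha)^{D-k}\le\delta_0\tau^2/(4sP)$. For a probe $p$ and a short term $T$, consider the sum of $\hat\phi(S)^2$ over all $S$ with $|S|>D$ and $S\cap Z_p\subseteq V(T)$. Its expectation over $Z_p$ is at most $(1-\alpha)^{D-k}$. By Markov's inequality, with probability at least $1-\delta_0/2$ all these sums are at most $\tau^2/2$.

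Call $U$ *heavy* if it is contained in the variable set of a short term, has size at most $d$, and satisfies
$$\sum_{S\supseteq U,\ |S|\le D}\hat\phi(S)^2\ge\tau^2/2 .$$
There are at most $sB$ heavy sets. It suffices to find a family of polynomial size that contains all of them. Indeed, by (2.2), its members of size at most $d$ that lie in $Z_p$, together with $\emptyset$, then form a list adequate for $\phi$.

Decrease the constant $\beta$, and with it $d$, until $\beta^d(1-\beta)^D=\Omega(M^{-\gamma})$. Leave $B$, $\tau$, $P$, and $D$ unchanged. This is permissible because $B$ is needed only as an upper bound on $\sum_{i\le d}\binom ki$. Put $\theta=\beta^d(1-\beta)^D\tau^2/2$.

Let $Y$ be a $\beta$-random subset of $[n]$ and let $x$ be uniform. Let $g$ be the function obtained from $\phi$ by fixing the variables outside $Y$ according to $x$, still regarded as a function on $\{0,1\}^n$. For heavy $U$, (2.2) gives
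$$\mathbf E_{Y,x}[\hat g(U)^2]=\sum_S\Pr[S\cap Y=U]\,\hat\phi(S)^2\ge\theta .$$
Let $\xi$ range over the $O(k)$ powers of $1/2$ in $[\theta/4,1]$. We have
$$\hat g(U)^2\le\theta/2+\sum_\xi2\xi\,\mathbf 1[\hat g(U)^2\ge\xi],$$
so some $\xi$ satisfies $\Pr[\hat g(U)^2\ge\xi]=\Omega(\theta/(k\xi))$.

For each $\xi$, apply Lemma 10 to $\lceil c'k^2\xi/\theta\rceil$ independent restrictions $g$, and take the union of all the outputs. For a large constant $c'$, a given heavy set is missed with probability at most $\delta_0/(2sB)$. The number of queries is
$$O(k^3L^2/\theta)=O(k^5M^\gamma\tau^{-2}\log^2n)=O\big((s/\epsilon^2)^{1+\eta}\log^2n\big).$$

The rest of the algorithm is unchanged, with classical examples obtained by querying uniform points. In the proof of Lemma 6 we may now take $W=[n]$ and $m=O(k(k+\log n)/\tau^2)$, which is within the stated bound. No query depends on an earlier answer. □

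**7. Concluding Remarks.** At any fixed small error, $s^{1+\eta}$ uniform quantum examples suffice to learn $s$-term DNF in polynomial time, and $s^{1-o(1)}$ are necessary with any amount of time. Theorem 7, with $\eta$ chosen small enough, improves polynomially on $\tilde O(s^2/\epsilon^2)$ whenever $1/\epsilon$ is at most polynomial in $s$.

The improvement is in the number of examples and not in the running time, whose degree is large and grows as $\eta$ decreases. We do not know whether a single polynomial-time algorithm can use only $\tilde O(s)$ examples at fixed error. The dependence on the accuracy is also unresolved: our upper bound is nearly quadratic in $1/\epsilon$, while the lower bound is nearly linear.
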